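# The Minimax Margin Risk of Multiple-Instance Learning and Its Application to Multi-Class Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Margins defined through a maximum over $k$ competitors can be rewritten as one-class multiple-instance learning. Suehiro used this observation to obtain risk bounds logarithmic in $k$. We determine the best possible dependence on $k$. Suppose that positive bags have at most $q$ instances, negative bags have at most $k\ge\max\{q,3\}$ instances, and the weight vector has norm at most $\Lambda$. For $m\ge\Lambda^2(\ln k)^{3/2}$ examples, the minimax excess margin risk is of order

$$\frac{\Lambda\,(\ln 3q\cdot\ln 3k)^{1/4}}{\sqrt m}.$$

The constants are universal, and no logarithm of $m$ is hidden. In particular, the optimal factor for one-class multiple-instance learning, and for $k$-class learning with a joint feature map, is $(\ln k)^{1/4}$. No bound based on worst-case Rademacher complexity can give less than $(\ln k)^{1/2}$.

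## 1 Introduction

In multi-class learning (MCL), the correct label must score higher than the best wrong label. In top-rank learning (TRL), a positive instance must score higher than the best negative one. Suehiro [18] collected the competitors of an example into a negative bag, which turns both margins into margins of one-class multiple-instance learning (OCMIL). Rademacher complexity does not depend on the bag labels, so bounds for binary multiple-instance learning (MIL) then apply. They are logarithmic in the bag size.

We ask how much the number of competitors costs the *best* learner. We keep the hypothesis class and margin loss of [18]. The answer depends on the information that Rademacher complexity discards, because positive and negative bags have different costs.

The reason is as follows. Approximate a learned weight vector by its conditional mean at resolution $\tau$. The loss on a bag of size $k$ may change by $\tau\sqrt{\ln k}$, so its variance may be $\tau^2\ln k$. On a negative bag, however, convexity of the maximum means that averaging raises the expected loss by only $O(\tau)$. If the learned vector is nearly optimal, averaging cannot lower its risk much either. Large changes must therefore be rare, and the variance drops to $\tau^2\sqrt{\ln k}$. This explains the fourth root. The main difficulty is to add up all resolutions without losing a logarithm of $m$.

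Our contributions are:

- We determine the minimax excess margin risk of MIL up to universal constants, jointly in the two bag sizes (Theorem 1).
- We obtain the exact rate $\Lambda(\ln k)^{1/4}/\sqrt m$ for OCMIL, for MCL with joint features, and for query-wise TRL (Corollary 7).
- We construct a multi-scale quantization of any finitely valued random vector in which every direction has bounded normalized variance *summed over all scales* (Proposition 4).

## 2 Related works

### 2.1 MIL

The max-linear hypothesis class is that of MI-SVM [1]. Sabato and Tishby [16] proved complexity bounds polylogarithmic in the bag size, which underlie the reductions in [18, 19]. Related bounds for maxima appear in [3, 11]. All of these are uniform convergence results.

### 2.2 MCL and TRL

Lei et al. [12] proved bounds for multi-class SVM that are polylogarithmic in the numbers of classes and examples. McAllester and Keshet [15] analyzed a structured ramp loss. Daniely and Shalev-Shwartz [8] showed that, with joint feature maps, compression can outperform empirical risk minimization in classification error. We study excess margin risk, which also requires approximating the sizes of the margins. For TRL with a shared negative sample, see [13].

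### 2.3 Proof techniques

Convex Lipschitz problems are learnable without uniform convergence [10, 17], but the margin loss is not convex. The closest idea to ours is that of Carmon, Livni and Yehudayoff [6], who control a variance using optimality and the nonnegativity of Bregman divergences.

Our candidate list adapts the device of guessing the corrections of an online learner [4]. Lemma 3 uses the objective of entropy-constrained quantization [7], in the spirit of Eldan's measure decompositions [9]. Section 4.4 uses chaining with mutual information [2, 14] in its individual-sample form [5]. The one deep result that we quote is Talagrand's majorizing measure theorem [20], which is needed only for positive bags.

## 3 Settings

Instances lie in the unit ball of $\mathbb R^N$, and weight vectors lie in $\mathcal W=\{w:\|w\|\le\Lambda\}$, where $\Lambda\ge1$. The margin loss is $\ell_1(t)=\min\{1,(1-t)_+\}$. For instance radius $r$ and margin parameter $\rho$, replace $\Lambda$ by $r\Lambda/\rho$. The letters $c,C$ denote positive universal constants that may change between occurrences. Entropy $H$ is measured in nats.

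### 3.1 Multiple-instance learning problem

An example $z=(B,y)$ consists of a nonempty finite bag and a label $y\in\{-1,1\}$. Its loss, and the risk under a distribution $\mathcal D$, are

$$\ell(w,z)=\ell_1\Big(y\max_{x\in B}\langle w,x\rangle\Big),\qquad R(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z).$$

Let $R^*=\min_{\mathcal W}R$. Positive bags have at most $q$ instances and negative bags have at most $k$, where $1\le q\le k$. We write

$$a=\ln 3q,\qquad b=\ln 3k,\qquad \mathcal E_m(q,k)=\sup_N\ \inf_{\hat w}\ \sup_{\mathcal D}\ \big(\mathbb E R(\hat w)-R^*\big).$$

The infimum is over all learners, possibly randomized, that map $m$ i.i.d. examples to $\mathcal W$. In OCMIL every bag is negative, and we take $q=1$.

**Learning approach for MIL.** Each sublevel set of $\ell(\cdot,z)$ in $\mathcal W$ is a union of at most $q$ closed convex pieces. There is one piece for a negative bag, and one per instance for a positive bag.

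Fix $\varepsilon\in(0,1)$, let $t=\lceil\Lambda^2/\varepsilon^2\rceil$, and take examples $z_1,\dots,z_t$. An *advice sequence* consists of integers $n_1,\dots,n_t\ge0$ with sum at most $t$, together with indices $j_1,\dots,j_t\in[q]$. Starting from $v_1=0$, let $v_{i+1}$ be the projection of $v_i$ onto piece $j_i$ of

$$\{w\in\mathcal W:\ \ell(w,z_i)\le\ell(v_i,z_i)-n_i\varepsilon\}.$$

If $n_i=0$, or the piece is empty or absent, put $v_{i+1}=v_i$. Let $\mathcal C$ contain the points $v_1,\dots,v_t$ of all advice sequences. On fresh examples $z'_1,\dots,z'_m$, the learner solves:

**OP 1: Margin risk minimization over the list**

$$\min_{w\in\mathcal C}\ \frac1m\sum_{i=1}^m\ell(w,z_i').$$

Throughout, ties are broken by a fixed rule.

### 3.2 Multi-class learning problem

A joint feature map assigns a vector $\Phi(x,y)$ of norm at most one to each input $x$ and class $y\in[k]$. The loss is

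$$\ell_1\Big(\langle w,\Phi(x,y)\rangle-\max_{y'\ne y}\langle w,\Phi(x,y')\rangle\Big).$$

The model with one weight vector per class is the case where $\Phi(x,y)$ places $x$ in block $y$.

### 3.3 Top-rank learning problem

We consider the query-wise version, in which each example is a tuple $(x^+,x_1^-,\dots,x_k^-)$. The loss is $\ell_1(\langle w,x^+\rangle-\max_j\langle w,x_j^-\rangle)$.

## 4 Generalization risk of multiple-instance learning

**Theorem 1 (Minimax risk of MIL).**

(i) For every $m$, we have $\mathcal E_m(q,k)\le C\Lambda(ab)^{1/4}/\sqrt m$.

(ii) If $k\ge3$ and $m\ge\Lambda^2(\ln k)^{3/2}$, then $\mathcal E_m(q,k)\ge c\Lambda(ab)^{1/4}/\sqrt m$. For $q=1$, this holds with negative bags alone.

This section proves (i), and Section 5 proves (ii).

### 4.1 The candidate list

**Lemma 2.** We have $|\mathcal C|\le(8q)^t$ and $\mathbb E\min_{\mathcal C}R\le R^*+2\varepsilon$.

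*Proof.* There are $\binom{2t}{t}q^t\le(4q)^t$ advice sequences, and each contributes at most $t\le2^t$ points.

Let $w^*$ minimize $R$. Consider the advice

$$n_i=\big\lfloor(\ell(v_i,z_i)-\ell(w^*,z_i))_+/\varepsilon\big\rfloor,$$

where $j_i$ names a piece containing $w^*$ whenever $n_i>0$. The loss is 1-Lipschitz, so step $i$ has length at least $n_i\varepsilon$. The projection inequality gives

$$\|v_{i+1}-w^*\|^2\le\|v_i-w^*\|^2-n_i^2\varepsilon^2.$$

Thus $\sum n_i\le\sum n_i^2\le t$, and the advice is admissible. Under this advice $v_i$ is independent of $z_i$. Hence $\sum_i\mathbb E[R(v_i)-R^*]\le\varepsilon\sum_i\mathbb E(n_i+1)\le2t\varepsilon$. ∎

### 4.2 A multi-scale description of a random weight vector

Call a centered random vector $X$ on a finite probability space *concentrated* if every event $F$ of probability $p>0$ satisfies

$$\|\mathbb E[X\mid F]\|^2\le(1-p)\ln(e/p).\tag{1}$$

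For a unit vector $v$ and $u\ge0$, the event $F=\{\langle v,X\rangle\ge u\}$ gives

$$\Pr(\langle v,X\rangle\ge u)\le e^{1-u^2}.\tag{2}$$

The same argument proves (2) for any conditional expectation of $X$. Integrating (2), we obtain for $\|v\|\le1$

$$\mathbb E(|\langle v,X\rangle|-u)_+^2\le6\|v\|^2e^{-u^2}.\tag{3}$$

**Lemma 3.** For every random vector $U$ on a finite probability space, there is a partition $\mathcal P$ such that $U-\mathbb E[U\mid\mathcal P]$ is concentrated on each cell, and

$$H(\mathcal P)\le\mathbb E\|\mathbb E[U\mid\mathcal P]-\mathbb EU\|^2.$$

*Proof.* Choose $\mathcal P$ to maximize the right side minus the left side. Comparison with the trivial partition proves the inequality.

Now split a cell $P$ along an event $F\subset P$ of conditional probability $p\in(0,1)$. The objective cannot increase, and the binary entropy of $p$ is at most $p\ln(e/p)$. Therefore

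$$\frac p{1-p}\,\|\mathbb E[U\mid F]-\mathbb E[U\mid P]\|^2\le p\ln(e/p).$$

This is (1). ∎

We use the majorizing measure theorem [20] in the following form. Let $T\subset\mathbb R^N$ be finite, with Gaussian width $\omega=\mathbb E\max_{\mu\in T}\langle g,\mu\rangle$, where $g$ is standard Gaussian. Then $T$ has nested partitions $\mathcal A_0=\{T\},\mathcal A_1,\dots$ such that $|\mathcal A_j|\le2^{2^j}$ and

$$\sum_{j\ge0}2^{j/2}\Delta_j(\mu)\le C\omega\qquad\text{for all }\mu\in T.\tag{4}$$

Here $\Delta_j(\mu)$ is the diameter of the cell of $\mathcal A_j$ containing $\mu$.

Let $W$ take finitely many values in $\mathcal W$. For nested partitions $\mathcal P_n$ of its support, write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal P_n]$ and

$$\tau_n=2^{1-n}\Lambda,\qquad W_n=\mathbb E_nW,\qquad D_n=W_{n+1}-W_n,\qquad X_n=(W-W_n)/\tau_n.$$

**Proposition 4.** Let $\mu$ be a vector-valued function of $W$ whose range has Gaussian width $\omega$. There are nested partitions $\mathcal P_n$, with $\mathcal P_0$ trivial, and $\mathcal P_n$-measurable matrices $K_n\succeq0$ such that:

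- **(P1)** $X_n$ is concentrated on each cell of $\mathcal P_n$.
- **(P2)** $\sum_nK_n\preceq I$ at every outcome. Moreover, for $\|x\|\le1$ and $u\ge0$,
 $$\mathbb E_n(|\langle x,X_n\rangle|-u)_+^2\le Ce^{-u^2/2}\,x^\top K_nx.$$
- **(P3)** $\sum_n\tau_n^2H(\mathcal P_n)\le C\Lambda^2$.
- **(P4)** $\sum_n(\mathbb E\langle\mu,X_n\rangle)_+\le C\omega$.

*Proof.* **Construction.** We maintain a $\mathcal P_n$-measurable matrix $0\prec\Gamma_n\preceq I$ and integer $j_n$, such that $Y_n=\Gamma_n^{-1/2}X_n$ is concentrated on each cell. Start with $\Gamma_0=I$ and $j_0=0$. This is valid because $\|\mathbb E[X_0\mid F]\|\le1-\Pr(F)$.

By (3), $\Sigma_n=\mathbb E_nY_nY_n^\top\preceq6I$. With $\theta=1/44$, put

$$K_n=\theta\,\Gamma_n^{1/2}\Sigma_n^{1/2}\Gamma_n^{1/2},\qquad\Gamma_{n+1}=\Gamma_n-K_n\succeq\tfrac12\Gamma_n.$$

Refine $\mathcal P_n$ to $\mathcal Q_n$ by recording the cell of $\mathcal A_{j_n}$ that contains $\mu$. In each cell of $\mathcal Q_n$, apply Lemma 3 to $\Gamma_{n+1}^{-1/2}W/\tau_{n+1}$. This gives $\mathcal P_{n+1}$. Finally, let $j_{n+1}$ be the least integer greater than $j_n$ with $2^{j_{n+1}}\ge\|D_n\|^2/\tau_n^2$.

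**(P1)** holds because $X_n=\Gamma_n^{1/2}Y_n$ and $\Gamma_n\preceq I$. Applying (1) to single outcomes shows that $W_n\to W$. The partitions eventually stabilize, so $W_n=W$ for large $n$.

**(P2)** The sum of the $K_n$ telescopes, which proves the first claim. Put $v=\Gamma_n^{1/2}x$ and $Q=v^\top\Sigma_n^{1/2}v=x^\top K_nx/\theta$. Write $v=v'+v''$, where $v'$ is the component in the eigenspaces of $\Sigma_n$ with eigenvalue at least $e^{-u^2}$. Then

$$\|v'\|^2\le e^{u^2/2}Q,\qquad\mathbb E_n\langle v'',Y_n\rangle^2\le e^{-u^2/2}Q.$$

Now use $(|\langle v,Y_n\rangle|-u)_+^2\le2(|\langle v',Y_n\rangle|-u)_+^2+2\langle v'',Y_n\rangle^2$, and apply (3) to $v'$.

**(P3)** Define

$$V_n=\mathbb E\,D_n^\top\Gamma_{n+1}^{-1}D_n,\qquad T_n=\tau_n^2\,\mathbb E\operatorname{tr}\Sigma_n,\qquad U_n=\tau_n^2\,\mathbb E\operatorname{tr}\Sigma_n^{3/2}.$$

Orthogonality of $D_n$ and $W-W_{n+1}$ gives

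$$V_n+T_{n+1}=\tau_n^2\,\mathbb E\operatorname{tr}\big[(I-\theta\Sigma_n^{1/2})^{-1}\Sigma_n\big]\le T_n+2\theta U_n.\tag{5}$$

The law of total covariance gives

$$\Sigma_n=S_n+\tfrac14\,\mathbb E_n[O_n\Sigma_{n+1}O_n^\top].$$

Here $O_n=\Gamma_n^{-1/2}\Gamma_{n+1}^{1/2}$ has operator norm at most one, and $S_n$ is the conditional covariance of $\Gamma_n^{-1/2}D_n/\tau_n$. Since $S_n\preceq6I$, we have $\tau_n^2\mathbb E\operatorname{tr}S_n^{3/2}\le\sqrt6\,V_n$.

Apply the triangle inequality and Jensen's inequality for the norm $(\mathbb E\operatorname{tr}|\cdot|^{3/2})^{2/3}$. They give

$$U_n^{2/3}\le(\sqrt6\,V_n)^{2/3}+4^{-1/3}U_{n+1}^{2/3}.$$

Taking the $\ell_{3/2}$ norm over $n$ yields

$$\sum_nU_n\le\sqrt6\,(1-4^{-1/3})^{-3/2}\sum_nV_n\le11\sum_nV_n.$$

These sums are finite. Summing (5) and using $22\theta=1/2$, we get $\sum_nV_n\le2T_0\le2\Lambda^2$.

Next, $2^{j_{n+1}}\le2\cdot2^{j_n}+2\|D_n\|^2/\tau_n^2$ and $\sum_n\mathbb E\|D_n\|^2\le\Lambda^2$. Together these imply $\sum_n\tau_n^2\,\mathbb E2^{j_n}\le9\Lambda^2$. By construction and Lemma 3,

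$$H(\mathcal P_{n+1}\mid\mathcal P_n)\le\mathbb E2^{j_n}+V_n/\tau_{n+1}^2.$$

The chain rule for entropy and the geometric decay of $\tau_n^2$ now give (P3).

**(P4)** Fix a representative of each cell of each $\mathcal A_j$, and let $\mu_j$ represent the cell containing $\mu$. Put $j_{-1}=0$. The vector $\mu_{j_{n-1}}$ is $\mathcal P_n$-measurable, so

$$\mathbb E\langle\mu,D_n\rangle=\mathbb E\langle\mu-\mu_{j_{n+1}},D_n\rangle+\mathbb E\sum_{j=j_{n-1}}^{j_{n+1}-1}\langle\mu_{j+1}-\mu_j,D_n\rangle.$$

In the first term, use $\|D_n\|\le\tau_n2^{j_{n+1}/2}$. In the sum, $\mu_{j+1}-\mu_j$ has norm at most $\Delta_j(\mu)$ and at most $2^{2^{j+1}}$ possible directions. Let $M_{n,j}$ be the largest inner product of these unit directions with $D_n/\tau_n$. By (2) and a union bound, $\mathbb E(M_{n,j}-2\cdot2^{j/2})_+\le Ce^{-2^j}$. Since $j_{n-1}\ge n-1$,

$$\frac{\mathbb E\langle\mu,D_n\rangle}{\tau_n}\le2\,\mathbb E\sum_{j=j_{n-1}}^{j_{n+1}}2^{j/2}\Delta_j(\mu)+C\Delta_0\sum_{j\ge n-1}e^{-2^j}.$$

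Each $j$ belongs to at most three of the ranges $[j_{n-1},j_{n+1}]$. By (4), the right sides therefore sum to at most $C\omega$. Conclude using $X_n=\sum_{i\ge n}2^{n-i}D_i/\tau_i$. ∎

### 4.3 Fluctuation of the margin loss

Let $\phi(u)=u^2$ for $|u|\le1$, and $\phi(u)=2|u|-1$ otherwise. This function is convex and even. It satisfies $\phi(2u)\le4\phi(u)$ and

$$\min\{u^2,|u|\}\le\phi(u)\le\min\{u^2,2|u|\}.$$

Consequently, for any random variable $U$ and constant $u_0$,

$$\phi(u+v)\le2\phi(u)+2\phi(v),\qquad\mathbb E\phi(U-\mathbb EU)\le4\,\mathbb E\phi(U-u_0).\tag{6}$$

For a $\{0,1\}$-valued function $A$ of $W$, write $\mathbb E^A_n=\mathbb E[\,\cdot\mid\mathcal P_n,A=1]$. We set it to zero on cells where $A$ vanishes. The next lemma controls linear terms on an arbitrary event.

**Lemma 5.** Let $G$ be a function of $W$ with $\|G\|\le1$. Put $g_n=\mathbb E^A_nG$ and $\xi_n=\langle g_n,X_n\rangle$. For every $J$,

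$$\Big|\sum_{n\le J}\mathbb E A\xi_n\Big|+\sum_{n\le J}\mathbb EA\phi(\xi_n)\le C.$$

*Proof.* Fix a lag $l\ge0$. For $l\le i\le J+l$, put

$$d_{i,l}=\langle g_{i-l},D_i\rangle/\tau_i,\qquad\sigma_i=g_{i-l}^\top K_ig_{i-l},$$

and set both to zero for other $i$. Then $\mathbb E_id_{i,l}=0$, and (P2) gives $\mathbb E_id_{i,l}^2\le C\sigma_i$. Also $\sigma_i\le1$ and

$$\sigma_i\le2g_i^\top K_ig_i+2\|g_i-g_{i-l}\|^2.$$

Conditionally on $A=1$, the sequence $(g_i)$ is a martingale. Jensen's inequality and orthogonality of its increments give

$$\mathbb E^A_n\sum_{i\ge n}g_i^\top K_ig_i\le\mathbb E^A_n\sum_{i\ge n}G^\top K_iG\le1,\qquad\mathbb E^A_n\sum_{i\ge n+l}\|g_i-g_{i-l}\|^2\le l.$$

Hence $\mathbb E^A_n\sum_{i\ge n}\sigma_i\le\kappa:=2+3l$ for every $n$. Let $V=\sum_i\sigma_i$. Expanding $V^4$ in ordered products and conditioning successively gives $\mathbb EAV^4\le24\kappa^4$.

Put $Z_l=|\sum_id_{i,l}|+\sum_i\phi(d_{i,l})$. For $v\ge1$, consider the martingale differences $d_i'=d_{i,l}\mathbf 1\{\sigma_0+\dots+\sigma_i\le v\}$. Their conditional variances sum to at most $Cv$ at every outcome. Therefore

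$$\mathbb E\Big(\sum_i d_i'\Big)^2\le Cv,\qquad\sum_i\mathbb E_i\phi(d_i')\le Cv,\qquad\mathbb E\Big(\sum_i[\phi(d'_i)-\mathbb E_i\phi(d'_i)]\Big)^2\le Cv,$$

where the last bound uses $\phi(u)^2\le4u^2$. It follows that $\mathbb E[Z_l^2\mathbf 1\{V\le v\}]\le Cv^2$. Splitting $V$ into dyadic ranges and applying Cauchy–Schwarz,

$$\mathbb EAZ_l\le C\kappa+\sum_{j\ge1}C2^j\kappa\,\Pr(A=1,\ V>2^{j-1}\kappa)^{1/2}\le C\kappa.$$

Finally, $\xi_n=\sum_l2^{-l}d_{n+l,l}$. By convexity, $\phi(\xi_n)\le2\sum_l2^{-l}\phi(d_{n+l,l})$. The lemma follows because $\sum_l2^{-l}(2+3l)<\infty$. ∎

For a positive bag, let $G_z(w)$ maximize $\langle w,x\rangle$ over $x\in B\cup\{0\}$. From now on, we apply Proposition 4 with

$$\mu(w)=\mathbb E_z[\mathbf 1\{y=1\}G_z(w)].$$

Moving the maximum inside $\mathbb E_z$ shows that $\omega\le\sqrt{2\ln(q+1)}$.

**Proposition 6.** Let $z\sim\mathcal D$ be independent of $W$, and let $\beta=\mathbb ER(W)-R^*$. With $z$ held fixed in $\mathbb E_n$, define

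$$\delta_n=\big(\ell(W,z)-\mathbb E_n\ell(W,z)\big)/\tau_n.$$

Then, for every $J$,

$$\sum_{n\le J}\mathbb E\phi(\delta_n)\le C\,\Xi,\qquad\text{where }\ \Xi=\sqrt a+\beta/\tau_J.$$

*Proof.* All sums are over $0\le n\le J$. We omit the argument $z$, and write $\mathbb E^\pm$ for expectation with the factor $\mathbf 1\{y=\pm1\}$. We compare $W$ with each $W_n$ and with the mixture

$$\widetilde W=\frac1\Omega\sum_n\frac{W_n}{\tau_n},\qquad\Omega=\sum_n\frac1{\tau_n}\le\frac2{\tau_J}.$$

**Step 1: positive bags.** Here $\ell(w)=(1-M(w))_+$, where $M(w)=\max_{x\in B\cup\{0\}}\langle w,x\rangle$. Put $G=G_z(W)$ and $g_n=\mathbb E_nG$. Then

$$M(W)=\langle g_n,W_n\rangle+\tau_n\langle g_n,X_n\rangle+\langle G-g_n,W\rangle.$$

The first term is $\mathcal P_n$-measurable. The last is nonnegative, and its $\mathbb E^+$-mean is $\tau_nc_n$, where $c_n=\mathbb E\langle\mu,X_n\rangle$. By (P4), $\sum c_n\le C\sqrt a$. Since $u\mapsto(1-u)_+$ is 1-Lipschitz, (6) and Lemma 5 with $A\equiv1$ give

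$$\sum_n\mathbb E^+\phi(\delta_n)\le C\sqrt a.$$

Moreover, $\langle G,W_n\rangle\le M(W_n)\le\mathbb E_nM(W)$. By Jensen's inequality,

$$(1-\langle G,W_n\rangle)_+\le\mathbb E_n\ell(W)+\mathbb E_nM(W)-\langle G,W_n\rangle.$$

The right side has $\mathbb E^+$-mean $\mathbb E^+\ell(W)+\tau_nc_n$. The function $w\mapsto(1-\langle G,w\rangle)_+$ is a convex upper bound on $\ell$. Hence both

$$\Omega\,\mathbb E^+[\ell(\widetilde W)-\ell(W)]\qquad\text{and}\qquad\sum_n\mathbb E^+[\ell(W_n)-\ell(W)]/\tau_n$$

are at most $\sum c_n$. Since $\widetilde W$ and $W_n$ lie in $\mathcal W$, their risks are at least $R^*$. We conclude that

$$\Omega\,\mathbb E^-[\ell(W)-\ell(\widetilde W)]\le C\Xi,\qquad\sum_n\frac{\mathbb E^-[\ell(W)-\ell(W_n)]}{\tau_n}\le C\Xi.\tag{7}$$

**Step 2: negative bags with loss below one.** Fix a negative bag. Then $\ell=1+\min\{f,0\}$, where

$$f(w)=\max\Big\{-1,\ \max_{x\in B}\langle w,x\rangle\Big\}$$

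is convex and 1-Lipschitz. Let $A=\mathbf 1\{f(W)<0\}$.

Let $\chi$ be an affine piece of $f$ active at $\widetilde W$, and now let $G$ denote its gradient. Apply $\mathbb E^A_n$ to the coefficients of $\chi$. This gives an affine function $\chi_n$ with gradient $g_n=\mathbb E^A_nG$. On $\{A=1\}$ we have $\chi_n\le f$, so

$$\frac{f(W)-\chi_n(W_n)}{\tau_n}=\xi_n+e_n,\qquad e_n=\frac{f(W)-\chi_n(W)}{\tau_n}\ge0,\tag{8}$$

with $\xi_n$ as in Lemma 5.

We have $\ell(W)-\ell(\widetilde W)\ge A(f(W)-\chi(\widetilde W))$ and $\mathbb EA\chi(W_n)=\mathbb EA\chi_n(W_n)$. Since $\chi$ is affine, Lemma 5 gives

$$\Omega\,\mathbb E[\ell(W)-\ell(\widetilde W)]\ge\sum_n\mathbb EA(\xi_n+e_n)\ge\sum_n\mathbb EAe_n-C.$$

Average over negative bags. By (7), $\sum_n\mathbb E^-Ae_n\le C\Xi$.

Put $s_n=(1-\ell(W))/\tau_n=-Af(W)/\tau_n$ and $\bar s_n=\mathbb E^A_ns_n$. Using (8), Lemma 5, and (6) under $\mathbb E^A_n$, we obtain

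$$\sum_n\mathbb E^-A\,\phi(s_n-\bar s_n)\le C\Xi.\tag{9}$$

**Step 3: the event that the loss equals one.** Fix a negative bag and a cell with $\pi_n:=\mathbb E_nA>0$. Put

$$L_n=\ln(e/\pi_n),\qquad\gamma_n=\mathbb E_n[\ell(W)-\ell(W_n)]/\tau_n.$$

Convexity gives $f(\mathbb E^A_nW)\le-\tau_n\bar s_n$. By (P1), therefore,

$$f(W_n)/\tau_n\le-\bar s_n+\sqrt{(1-\pi_n)L_n}.$$

For every $\lambda\in[0,1]$ we have $\min\{f,0\}\le\lambda f$, and hence

$$\gamma_n\ge-\pi_n\bar s_n+\lambda\Big(\bar s_n-\sqrt{(1-\pi_n)L_n}\Big).$$

Use this with $\lambda=0$ and with $\lambda=\pi_n(2-\pi_n)$. In the second case, apply $2\sqrt{(1-\pi_n)L_n}\le\frac12(1-\pi_n)\bar s_n+2L_n/\bar s_n$. The two cases give

$$\tfrac12\pi_n(1-\pi_n)\bar s_n\le\gamma_n+2\pi_n\min\{\bar s_n,L_n/\bar s_n\}\le\gamma_n+4\pi_n\psi_n(\bar s_n),\tag{10}$$

where $\psi_n(u)=u/(1+u^2/L_n)$. On cells with $\pi_n=0$ we have $\gamma_n\ge0$, so (10) holds with the terms containing $\pi_n$ read as zero.

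Since $L_n\ge1$, the first two derivatives of $\psi_n$ are universally bounded. Taylor's theorem gives

$$\psi_n(\bar s_n)\le\mathbb E^A_n\psi_n(s_n)+C\,\mathbb E^A_n\phi(s_n-\bar s_n).$$

On $\{A=1\}$, the sequence $s_n$ doubles at each step. With $L=\max_nL_n$, it follows that

$$\sum_n\psi_n(s_n)\le\sum_n\min\{s_n,L/s_n\}\le4\sqrt L.$$

Stopping at the first $n$ with $\pi_n\le u$ shows that $\Pr(A=1,\ \min_n\pi_n\le u)\le u$. Thus $\mathbb EA\sqrt L\le C$.

Sum (10) and average over negative bags. By (7) and (9),

$$\sum_n\mathbb E^-\pi_n(1-\pi_n)\bar s_n\le C\Xi.\tag{11}$$

Finally, $-\delta_n=A(s_n-\bar s_n)+(A-\pi_n)\bar s_n$ and $\mathbb E_n|A-\pi_n|=2\pi_n(1-\pi_n)$. So (6), (9) and (11) give $\sum_n\mathbb E^-\phi(\delta_n)\le C\Xi$. ∎

### 4.4 Generalization bound

*Proof of Theorem 1(i).* Let $\varepsilon=\Lambda(ab)^{1/4}/\sqrt m$. We may assume $\varepsilon<1$. Then $t\le m$, so OP 1 uses at most $2m$ examples, which affects only the constant.

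Condition on the list $\mathcal C$, and let $W$ be the output of OP 1. Construct the partitions from the distribution of $W$, and let $\beta=\mathbb ER(W)-R^*$. Choose $J$ with $\varepsilon/(2\sqrt a)<\tau_J\le\varepsilon/\sqrt a$. Lemma 2 gives $\tau_J^2H(W)\le C\Lambda^2$.

**Tails.** For a fixed bag, let $M_n=\max_{x\in B}|\langle x,X_n\rangle|$. Then $|\delta_n|\le M_n+\mathbb E_nM_n$, and $\mathbb E_nM_n\le C\sqrt b$ by (2). By (P2), Markov's inequality and a union bound,

$$\sum_n\Pr(M_n>u+1)\le Cke^{-u^2/2}.$$

So there is a universal $C_1$ such that $\sum_n\Pr(|\delta_n|>u)\le Ce^{-u^2/16}$ for all $u\ge C_1\sqrt b$. Below this threshold, $\delta_n^2e^{|\delta_n|/\sqrt b}\le C\sqrt b\,\phi(\delta_n)$. Proposition 6 therefore gives

$$\sum_{n\le J}\mathbb E\,\delta_n^2e^{|\delta_n|/\sqrt b}\le C\sqrt b\,\big(\sqrt a+\beta/\tau_J\big).\tag{12}$$

**Chaining.** With $z$ held fixed, define

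$$h_n(W,z)=\mathbb E_{n+1}\ell(W,z)-\mathbb E_n\ell(W,z)\quad(n<J),\qquad h_J(W,z)=\ell(W,z)-\mathbb E_J\ell(W,z).$$

Put $H_n=H(\mathcal P_{n+1})$ for $n<J$, and $H_J=H(W)$. Then $h_n$ depends on $W$ through a variable of entropy $H_n$. By (P3), $\sum_{n\le J}\tau_n^2H_n\le C\Lambda^2$.

Let $Z$ be a uniformly chosen example among $z_1',\dots,z_m'$. These examples are independent, so every function $U$ of $W$ satisfies

$$I(U;Z)\le\frac1m\sum_iI(U;z'_i)\le\frac{H(U)}m.$$

Let $0<\eta\le\tau_J/\sqrt b$, and let $z$ be independent of $W$. The Donsker–Varadhan inequality gives

$$-\mathbb Eh_n(W,Z)\le\frac{\tau_n^2}\eta\Big(\frac{H_n}m+\ln\mathbb Ee^{-\eta h_n(W,z)/\tau_n^2}\Big).$$

The variable $h_n/\tau_n$ is a conditional expectation of the centered variable $\delta_n$. By Jensen's inequality and $e^u\le1+u+u^2e^{|u|}$, the logarithm is at most $(\eta/\tau_n)^2\,\mathbb E\delta_n^2e^{|\delta_n|/\sqrt b}$. Summing over $n$ and using (12),

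$$\mathbb ER(W)-\mathbb E\ell(W,Z)\le\frac{C\Lambda^2}{\eta m}+C\eta\sqrt b\,\big(\sqrt a+\beta/\tau_J\big).$$

Take $\eta=c\tau_J/\sqrt b$ with $c$ small enough. The right side is then at most $C\varepsilon+\beta/2$. By OP 1, $\mathbb E\ell(W,Z)\le\min_{\mathcal C}R$. Hence

$$\beta\le2\big(\min_{\mathcal C}R-R^*\big)+C\varepsilon.$$

Average over $\mathcal C$ and apply Lemma 2. ∎

## 5 Lower bound

The construction has two types of examples. The first rewards the learner for committing to a vertex of a polytope, so that averaging several candidates is costly. The second, which is rare when the negative bags are much larger than the positive ones, indicates which vertex is best.

*Proof of Theorem 1(ii).* We use the following inequality for the binary relative entropy:

$$\mathrm{kl}(3/4\,\|\,1/M)\ge\tfrac16\ln M\qquad(M=2,3,\dots).\tag{13}$$

For $M=2$ it is a direct check. For $M\ge3$, the left side is at least $\frac34\ln M-0.57$, which suffices.

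**A code.** Let

$$h=\max\{1,\lfloor(q-1)/2\rfloor\},\qquad d=\lfloor\ln(k-1)/\ln 2h\rfloor\ge1.$$

A *word* is a sequence of $d$ letters from $\{\pm e_1,\dots,\pm e_h\}\subset\mathbb R^h$. We scale it by $d^{-1/2}$ and regard it as a unit vector of $\mathbb R^{hd}$. There are at most $k-1$ words.

By Chernoff's bound and (13), at most a fraction $(2h)^{-d/6}$ of the words lie at Hamming distance less than $d/4$ from a given word. Greedy selection gives a code $\Theta$ with minimum distance at least $d/4$ and $\ln|\Theta|\ge\frac d6\ln2h$.

The *neighborhood* of a codeword consists of the words at distance less than $d/8$. These neighborhoods are disjoint. A word $\zeta$ outside the neighborhood of $\theta$ satisfies $\langle\zeta,\theta\rangle\le7/8$.

**One block.** Write $v=(v_0,u)\in\mathbb R\times\mathbb R^{hd}$, with $u=(u_1,\dots,u_d)$. Put

$$\alpha=\max_\zeta\langle u,\zeta\rangle=d^{-1/2}\sum_i\|u_i\|_\infty\le\|u\|,$$

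and let $\zeta(v)$ be a maximizing word. Fix $p=8/(8+\sqrt d)$, $\nu=1/226$ and $0<\delta\le\nu$. For $\theta\in\Theta$, draw an example as follows.

- With probability $1-p$, choose a position $i\in[d]$ uniformly. If $h=1$, output a negative singleton containing a uniformly random letter at position $i$. If $h\ge2$, output the positive bag of all $2h\le q$ letters at position $i$, each multiplied by $1/2$.
- With probability $p$, mark the codewords independently: $\theta$ with probability $\nu-\delta$, and each other codeword with probability $\nu$. Call a word *active* unless it lies in the neighborhood of an unmarked codeword. Output the negative bag containing $(-1/16,0)$ and all vectors $(-1/2,\zeta/2)$ with $\zeta$ active.

All bags satisfy the size and norm constraints. Since $(1-p)/(2\sqrt d)=p/16$, the expected positive part of the margin of $v$ equals $\frac p{16}F_\theta(v)$, where

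$$F_\theta(v)=\alpha+\mathbb E\Big(\min\Big\{v_0,\ 8\min_{\zeta\text{ active}}(v_0-\langle u,\zeta\rangle)\Big\}\Big)_+.$$

Define $\Psi(x)\ge0$ by

$$\Psi(x)^2=(1-8x)^2+(1+7x)^2=2-2x+113x^2.$$

Suppose that $\zeta(v)$ is active with probability at least $x$. If $v_0\ge0$, then

$$F_\theta(v)\le\alpha+(1-x)v_0+8x(v_0-\alpha)_+\le\Psi(x)\|v\|.\tag{14}$$

The last step is Cauchy–Schwarz in each of the cases $v_0\ge\alpha$ and $v_0<\alpha$. If $v_0<0$, then $F_\theta(v)=\alpha\le\Psi(x)\|v\|$ as well. We may always take $x=\nu-\delta$. If $\zeta(v)$ is outside the neighborhood of $\theta$, we may take $x=\nu$.

For $x=\nu-\delta$, equality in (14) holds at $v=(1+7x,(1-8x)\theta)$. Indeed, the minimum in $F_\theta(v)$ equals $1+7x$ when $\theta$ is unmarked. It equals $120x\le1+7x$ when $\theta$ is marked.

**Several blocks.** Take $s=\lceil\Lambda^2\rceil$ orthogonal blocks with independent uniform codewords $\theta_1,\dots,\theta_s$. Each example is drawn from a uniformly chosen block.

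Place the maximizer above in each block, rescaled to norm $\Lambda/\sqrt s\in[2^{-1/2},1]$. No margin exceeds one, so

$$1-R^*\ge\frac p{16}\frac\Lambda{\sqrt s}\,\Psi(\nu-\delta).$$

For $w\in\mathcal W$, let $\varphi$ be the fraction of blocks $i$ in which $\zeta(w_i)$ is outside the neighborhood of $\theta_i$. The derivative of $\Psi^2$ is at most $-1$ on $[0,\nu]$. By (14) and Cauchy–Schwarz over the blocks,

$$1-R(w)\le\frac p{16}\frac\Lambda{\sqrt s}\sqrt{\Psi(\nu-\delta)^2-\varphi\delta}.$$

Since $\Psi\le\sqrt2$ on $[0,\nu]$, we obtain

$$R(w)-R^*\ge p\,\delta\,\varphi/64.\tag{15}$$

**Information.** Let $S$ be the sample. Condition on the other codewords, and compare with the distribution that marks every codeword of block $i$ with probability $\nu$. This gives

$$I(\theta_i;S)\le\frac{mp}s\,\mathrm{kl}(\nu-\delta\,\|\,\nu)\le\frac{228\,mp\,\delta^2}s.$$

Choose

$$\delta=10^{-3}\sqrt{\frac{sd\ln2h}{mp}}.$$

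We have $s\le2\Lambda^2$, $d\ln2h\le\ln k$ and $1/p\le\frac98\sqrt d$. The assumption on $m$ therefore ensures $\delta\le\nu$.

With this choice, $I(\theta_i;S)\le\frac16\ln|\Theta|$. By Fano's inequality and (13), no estimator recovers $\theta_i$ with probability above $3/4$. The neighborhoods are disjoint, so every learner has $\mathbb E\varphi\ge1/4$.

By (15), for some choice of codewords the expected excess risk is at least

$$\frac{p\delta}{256}\ge c\Lambda\sqrt{\frac{\sqrt d\,\ln2h}m}\ge\frac{c\Lambda(ab)^{1/4}}{\sqrt m}.$$

The last step uses $d\ln2h\ge cb$ and $\ln2h\ge ca$. When $q=1$, we have $h=1$ and all bags are negative. ∎

## 6 Connection with MCL and TRL

**Corollary 7.** Let $k\ge4$ and $m\ge\Lambda^2(\ln k)^{3/2}$. For OCMIL with bags of size at most $k$, for $k$-class learning with a joint feature map, and for query-wise TRL with $k$ negatives, the minimax excess margin risk is of order

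$$\Lambda(\ln k)^{1/4}/\sqrt m.$$

The worst case is over the dimension and, for MCL, over the feature map.

*Proof.* For the upper bounds, follow the reformulation of [18]. Use the negative bags

$$\{\Phi(x,y')-\Phi(x,y):y'\ne y\}\qquad\text{and}\qquad\{x_j^--x^+:j\in[k]\}.$$

They preserve the loss of every $w$, and their instances have norm at most two. Apply Theorem 1(i) with $q=1$ and $2\Lambda$ in place of $\Lambda$.

Conversely, any negative bag of size at most $k-1$ can be written as an example of either problem. Give the correct class, or the positive instance, the zero vector. Let its competitors list the bag, with repetitions if necessary. The loss is again preserved, so Theorem 1(ii) applies. ∎

## 7 Comparison with the existing bounds

The expected excess risk of empirical risk minimization is at most twice the worst-case Rademacher complexity of the max-linear class. Theorem 1(ii) with $q=k$ therefore shows that this complexity is at least $c\Lambda\sqrt{\ln k/m}$ in the stated range of $m$. As observed in [18], the complexity is the same for one-class and binary problems. Thus no sharper estimate of it can yield Corollary 7.

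| Bound for OCMIL | Factor multiplying $\Lambda/\sqrt m$ |
|---|---|
| Sabato and Tishby [16], as applied in [18] | $\log(\Lambda mk)\log(\Lambda m)$ |
| Simplified form stated in [18] | $\log k$ |
| Any bound through worst-case Rademacher complexity | at least $(\log k)^{1/2}$ |
| Theorem 1, upper and lower bounds | $(\log k)^{1/4}$ |

For binary MIL and sufficiently small $\varepsilon$, Theorem 1 says that $\Theta(\Lambda^2\sqrt{\ln3q\cdot\ln3k}/\varepsilon^2)$ examples are necessary and sufficient for excess risk $\varepsilon$. Earlier bounds depend on the bag sizes regardless of their labels. The correct parameter is the geometric mean of the two logarithms.

## 8 Discussion

### 8.1 Non-linear case

The upper bound also holds in a kernel Hilbert space. Lemma 2 uses only projections onto closed convex sets. The remaining analysis takes place in the span of the finite list $\mathcal C$, onto which the instances can be projected.

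### 8.2 Scope of the results

The results are statistical, and OP 1 enumerates an exponentially large list. The lower bound concerns margin risk for learners with outputs in $\mathcal W$. It does not assert the same lower bound for classification error.

For MCL with one weight vector per class, our upper bound applies, but we do not claim a matching lower bound. TRL with one shared negative sample is outside our setting, because its bags are not independent.

## 9 Conclusion

We determined the minimax margin risk of max-linear MIL when the positive bag size is at most the negative one. For OCMIL and the problems equivalent to it, $k$ competitors cost a factor of exactly order $(\ln k)^{1/4}$. The reformulation of [18] therefore leads to optimal rates, provided that the analysis uses the fact that all of its bags are negative.
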